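# The Exact Bias-Variance Tradeoff of Multi-Task ReLU Networks with Many Additive Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact comparisons between multi-task and single-task learning have mostly been limited to linear models. We compute the limiting test error of a two-layer ReLU network whose shared layer and task heads are trained to global optimality with weight decay. The inputs are Gaussian and split, in an unknown basis, into i.i.d. blocks of fixed size. Each task is a random sum of Lipschitz functions of the blocks, so the number of nonlinear features to be learned is proportional to the dimension $p$. Each task has $\Theta(p)$ samples, the width is much larger than $p$, and the number of tasks is much larger than $p\log p$. We prove that the prediction error is asymptotically Gaussian, with bias and variance given by a variational problem that does not involve $p$. The formula accounts for task similarity, sample size, and covariate shift together. In an isotropic model, the network outperforms every linear predictor when sample sizes are large and balanced. However, as the source sample size grows, the target loses its whole advantage over single-task ridge regression, for every choice of weight decay.

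## 1 Introduction

Hard parameter sharing trains one hidden representation for all tasks and a separate output layer for each [3]. Upper bounds on the error cannot decide whether this helps a given task. The manuscript [1] and its journal version [2] therefore derive precise asymptotics for a *linear* shared layer, and use them to explain positive and negative transfer. The extension to nonlinear models is left open in [1].

The obstacle is that a trained nonlinear layer depends on the data in a complicated way. It learns useful features and also memorizes noise, and there is no closed form to which random matrix theory can be applied.

In this work, we show that having many tasks removes the obstacle. Every nearly optimal shared layer can be compressed to about $p^2\log p$ bits. With $t\gg p\log p$ tasks, it then carries $o(p)$ bits about a typical task, which is too little to alter that task's test error. We identify the effect of the layer through a dual certificate that covers all possible neurons at once. Our data model has finitely many groups of tasks, which may differ in the three properties singled out in [1].

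- **Task similarity:** each group has its own nonlinear features and its own distribution of coefficients on them.
- **Sample size:** a task in group $g$ has $\rho_g p$ samples, for any fixed $\rho_g>0$.
- **Covariate shift:** each group has its own block covariance, and these matrices need not commute.

**Main results.** First, for Gaussian inputs with i.i.d. blocks and random block-additive tasks, we find the limiting test error of every global minimizer of a wide network (Theorem 3.1). The limit holds for all bounded Lipschitz losses. It also gives the mean squared error once predictions are clipped at a large level.

Second, we reduce the formula to finite dimensions in two settings and study each property.

- In an isotropic model with large sample ratios, a task's bias is governed by how much more it relies on each nonlinear feature than the average task does (Section 3.2).
- In the same model, adding source samples can turn positive transfer into negative transfer, even when source and target tasks have the same distribution (Section 3.3).
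- For linear tasks under covariate shift, the network has the error of a generalized ridge regression. The ReLU adds an explicit penalty that differs between groups (Section 3.4).

## 2 Problem Formulation for Multi-Task ReLU Networks

**Problem setup.** Fix integers $d,q,G$. For each group $g\le G$, fix

- positive numbers $\pi_g,\rho_g,\sigma_g$, with $\sum_g\pi_g=1$;
- a Gaussian law $P_g=N(0,\Sigma_g)$ on $\mathbb R^d$, with $\Sigma_g\succ0$;
- a Lipschitz map $h_g:\mathbb R^d\to\mathbb R^q$ with mean zero under $P_g$.

Let $p=dm$ with $m\to\infty$. There are $t$ independent tasks, of which $t_g$ belong to group $g$, and $t_g/t\to\pi_g$. For a task $k$ in group $g$, an input $x=(x^1,\dots,x^m)$ has i.i.d. blocks $x^i\sim P_g$. Its label is $f_k(x)+\sigma_g\varepsilon$, where $\varepsilon\sim N(0,1)$ and

$$f_k(x)=\frac1{\sqrt m}\sum_{i=1}^m a_{k,i}^\top h_g(x^i),\qquad a_{k,i}\overset{\text{i.i.d.}}{\sim}N(0,\mathrm{Id}_q).$$

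Inputs, coefficients and noise are independent. The dataset $(X_k,Y_k)$ has $n_g=\lfloor\rho_gp\rfloor$ samples. For example, if the components of $h_g$ are centered ReLU units, the labels come from a teacher network of width $qm$ with a random head for each task.

**The estimator.** Let $\phi(z)=z+|z|$, which is twice the ReLU, and let $s=1-2/\pi$. The network has a shared layer $B\in\mathbb R^{p\times r}$ and heads $W_1,\dots,W_t\in\mathbb R^r$. For a fixed $\lambda>0$, the training objective is

$$F(B,W)=\sum_{k=1}^t\|\phi(X_kB)W_k-Y_k\|^2+\lambda\sqrt{tp}\,\big(\|B\|_F^2+\|W\|_F^2\big).\tag{2.1}$$

Let $(\hat B,\hat W)$ be any measurable choice with $F(\hat B,\hat W)\le\min F+o(tp)$, where the slack is deterministic. Set $\hat f_k(x)=\phi(x^\top\hat B)\hat W_k$. The problem is invariant under a common rotation of all inputs, so the network is told neither the blocks nor the $h_g$. We assume throughout that

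$$r/p\to\infty,\qquad t/(p\log p)\to\infty,\qquad t\le e^p.\tag{2.2}$$

**Problem statement.** An estimator has *asymptotic loss* $L$ on group $g$ if, for every bounded Lipschitz $\ell:\mathbb R\to\mathbb R$,

$$\frac1{t_g}\sum_{k\in g}\mathbb E\,\Big|\mathbb E_x\,\ell\big(\hat f_k(x)-f_k(x)\big)-\mathbb E\,\ell\big(N(0,L)\big)\Big|\longrightarrow0.\tag{2.3}$$

Here $x$ is a fresh input of task $k$.

To relate this to mean squared error, let $\hat f^K$ be $\hat f$ clipped to $[-K,K]$. Then

$$\min\{(\hat f-f)^2,K^2/4\}\mathbf 1_{|f|\le K/2}\le(\hat f^K-f)^2\le\min\{(\hat f-f)^2,4K^2\}+4f^2\mathbf 1_{|f|>K}.$$

The fourth moment of $f_k(x)$ is bounded. Hence the mean squared error of $\hat f_k^K$, averaged over the group, tends to $L$ as $p\to\infty$ and then $K\to\infty$.

Our single-task baseline is ridge regression on the task's own data with the best penalty. We call the transfer positive or negative according to whether the network's asymptotic loss is smaller or larger.

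## 3 Comparing the Shared Network to Single-Task Learning

### 3.1 Analyzing the Tradeoff through a Variational Problem

**Profiles.** A neuron is a vector $b=(b^1,\dots,b^j)\in(\mathbb R^d)^j$, for any $j\ge1$. For $x\sim P_g^{\otimes j}$, its effect through block $i$ is

$$\phi^g_{b,i}(y)=\mathbb E[\phi(b^\top x)\mid x^i=y]-\mathbb E\,\phi(b^\top x).$$

The *profile* of $b$ is $\kappa(b)=(\mu,(v_g,T_g)_{g\le G})$, where

$$\mu=\|b\|^2,\qquad v_g=\operatorname{Var}\phi(b^\top x),\qquad T_g=\sum_i\phi^g_{b,i}\otimes\phi^g_{b,i}.$$

Thus $T_g$ is a positive operator on $L^2(P_g)$, and $\operatorname{Tr}T_g\le v_g\le2\|\Sigma_g\|\mu$. Let $\mathcal K_0$ be the convex cone of finite sums of such profiles. Let $\mathcal K$ be its closure, using the trace norm for the operators.

**Bias and variance of a profile.** We drop the index $g$. Put $\alpha=d\rho$ and $C=\sum_{l\le q}h_l\otimes h_l$, where $h_l$ are the components of $h$. Given a profile, set $\tau=\lambda+v-\operatorname{Tr}T$ and let $\nu>0$ solve

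$$\nu=\tau+\operatorname{Tr}[TA],\qquad A=\nu(\nu+\alpha T)^{-1}.\tag{3.1}$$

With $\omega=\alpha^{-1}\operatorname{Tr}[(\mathrm{Id}-A)^2]$, define

$$L=\underbrace{\frac{\operatorname{Tr}[CA^2]}{1-\omega}}_{\text{bias}}+\underbrace{\frac{\sigma^2\omega}{1-\omega}}_{\text{variance}}.\tag{3.2}$$

We also need the quantities

$$\chi=\sigma^2+L,\qquad e=\frac{\sigma^2+\operatorname{Tr}[CA]}{\nu},\qquad H=\alpha ACA+\chi(A^2-\mathrm{Id}).$$

**The variational problem.** For $\kappa,\kappa'\in\mathcal K$, let

$$\mathcal J(\kappa)=\mu+\sum_g\pi_g\rho_ge_g,\qquad \Gamma_\kappa(\kappa')=\sum_g\frac{\pi_g\rho_g}{\nu_g^2}\big(\chi_gv_g'+\operatorname{Tr}[H_gT_g']\big),\tag{3.3}$$

where unprimed quantities are evaluated at $\kappa$. We call $\kappa$ *stationary* if

$$\Gamma_\kappa(\kappa)=\mu\qquad\text{and}\qquad\Gamma_\kappa(\kappa(b))\le\|b\|^2\ \text{ for every neuron }b.\tag{3.4}$$

The inequality says that no additional neuron gains more than it costs.

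**Theorem 3.1 (Multi-task ReLU networks).** *In the setting of Section 2, assume (2.2). The function $\mathcal J$ attains its minimum on $\mathcal K$, and every minimizer is stationary. For any stationary $\kappa$ and every group $g$, the trained network has asymptotic loss $L_g^{\mathrm{MTL}}=L_g(\kappa)$, in the sense of (2.3).*

In particular, all stationary profiles give the same losses. The operator $T_g$ describes the features available to group $g$. The remaining variance $v_g-\operatorname{Tr}T_g$ acts as an extra ridge penalty. The proof is in Appendix B.

### 3.2 Task Similarity

*The isotropic model.* Let $\Sigma_g=\mathrm{Id}_d$ and $\psi(z)=(|z|-\sqrt{2/\pi})/\sqrt s$. Let $h_g(y)$ have the $2d$ components $\sqrt{\theta_{gl}}\,y_l$ and $\sqrt{\eta_{gl}}\,\psi(y_l)$, for $l\le d$. The numbers $\theta_{gl}$ and $\eta_{gl}$ are the strengths of the linear and nonlinear signals. Consider the profiles

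$$\mu=\sum_lD_l,\quad v_g=(1+s)\mu,\quad T_g=\sum_l\big(D_l\,y_l\otimes y_l+sc_l\,\psi(y_l)\otimes\psi(y_l)\big),\quad 0\le c_l\le D_l.\tag{3.5}$$

They are realized by putting mass $c_l$ on neurons aligned with single coordinates, and mass $D_l-c_l$ on neurons spread over many coordinates.

**Proposition 3.2 (Isotropic model).** *The profiles (3.5) belong to $\mathcal K$, and a minimizer of $\mathcal J$ among them is stationary.*

The exact loss is therefore obtained by optimizing over $2d$ numbers. For large sample ratios, it has a closed form. Let $\bar\eta_l=\sum_g\pi_g\eta_{gl}$.

**Proposition 3.3 (Task similarity).** *In the isotropic model, suppose that all $\theta_{gl}$ and all $\bar\eta_l$ are positive. Let the $\rho_g$ tend to infinity in fixed proportions, with all other parameters fixed. Then*

$$L_g^{\mathrm{MTL}}=\frac{2\sigma_g^2}{\rho_g}+\frac{\sum_{g'}\pi_{g'}\rho_{g'}\sigma_{g'}^2}{\rho_g^2}\cdot\frac1d\sum_{l=1}^d\frac{\eta_{gl}}{\bar\eta_l}+o(1/\rho_g).$$

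The first term is the variance of fitting the $2p$ true features. The second is the bias, which is large for a group that relies on features that other groups rarely use. For a single group, the loss is $(3+o(1))\sigma^2/\rho$.

Every linear predictor, including any linear multi-task estimator, has limiting mean squared error at least $\sum_l\eta_{gl}$. Hence, in this regime, the transfer is positive for every group with a nonlinear signal.

### 3.3 Sample Size

Take the isotropic model with $d=1$, a source group $1$ and a target group $2$. Give both groups the same $\theta,\eta,\sigma>0$, so that their tasks differ only in sample size.

Let $L^{\mathrm{ridge}}(\gamma)$ be the asymptotic loss on the target of the minimizer of $\|Y-X\beta\|^2+\gamma p\|\beta\|^2$. It equals (3.2) with $T=y\otimes y$ and $\tau=\gamma$. Put $L^{\mathrm{STL}}=\inf_{\gamma>0}L^{\mathrm{ridge}}(\gamma)$.

**Proposition 3.4 (Source sample size).** *In this setting, the following hold.*

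- *For fixed $\lambda$ and sufficiently large $\rho_1=\rho_2$, we have $L_2^{\mathrm{MTL}}<L^{\mathrm{STL}}$.*
- *For fixed $\rho_2$, we have $\liminf_{\rho_1\to\infty}\inf_{\lambda>0}L_2^{\mathrm{MTL}}\ge L^{\mathrm{STL}}$.*
- *For fixed $\rho_2$ and $\lambda$, we have $L_2^{\mathrm{MTL}}\to L^{\mathrm{ridge}}(s)$ as $\rho_1\to\infty$. This limit is strictly larger than $L^{\mathrm{STL}}$ unless $\sigma^2+\eta=s\theta$.*

The linear analysis of [1] also finds that more source data can hurt. There the cause is the distance between two task models forced into one direction. Here the network is wide and both groups need exactly the same features. The data-rich tasks set the scale of those features, at order $\rho_1^{-1/2}$ relative to the effective ridge penalty. This scale is too small for the target to use them.

**Algorithmic consequence.** In this limit, tuning the weight decay cannot restore positive transfer. Subsampling the sources to the size of the target does restore it when $\rho_2$ is large.

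### 3.4 Covariate Shift

Theorem 3.1 allows covariate shift together with nonlinear tasks. For linear tasks, it reduces to a problem over one $d\times d$ matrix.

**Proposition 3.5 (Covariate shift).** *Let $h_g(y)=\Omega_g^{1/2}y$ with $\Omega_g\succeq0$, and let the $\Sigma_g\succ0$ be arbitrary. Represent linear functions in the orthonormal basis $\Sigma_g^{-1/2}y$, so that $C_g=\Sigma_g^{1/2}\Omega_g\Sigma_g^{1/2}$. A stationary profile is obtained by minimizing $\mathcal J$ over $D\succeq0$, with*

$$\mu=\operatorname{Tr}D,\qquad T_g=\Sigma_g^{1/2}D\Sigma_g^{1/2},\qquad\tau_g=\lambda+(1-2/\pi)\operatorname{Tr}[D\Sigma_g].$$

All groups share the learned metric $D$. A group whose inputs have more variance in the directions favored by $D$ also receives a larger ridge penalty. The proofs of Propositions 3.2–3.5 are in Appendix C.

## 4 Related Work

*Multi-task learning theory.* Precise analyses of transfer in linear or convex models include [1, 2, 6, 7]. For nonlinear representations, [4, 5, 9] give upper bounds, and [8] studies the training dynamics of teacher-student networks with auxiliary tasks. The closest earlier idea is due to Nakhleh, Shenouda and Nowak [10]. They argue that a ReLU network trained on many diverse tasks behaves on each task like a kernel method defined by the optimal neurons. In our data model, we prove such a statement for test errors, identify the effective kernel, and compute the loss. The reduction of weight decay to a convex problem over features goes back to [11, 12].

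*Exact asymptotics for two-layer networks.* Rigorous formulas are known for random features [13], one gradient step [14], bounded width under conditions on the landscape [15], and quadratic activations [16]. Bayesian networks of proportional width have been studied by statistical physics methods [17]. We know of no earlier exact formula for the global minimizer of a wide ReLU network that learns $\Theta(p)$ nonlinear features.

*Random matrix theory and other tools.* For a fixed kernel, (3.1) and (3.2) are the familiar equations of ridge regression [19, 20]. The extra ridge produced by a nonlinearity appears in [18]. We include a short proof of the version we need. We also use Maurey's sampling argument [21], Marton's coupling inequality [22], and Hoeffding's decomposition [24]. Controlling data dependence through mutual information follows [23].

## 5 Conclusions and Open Problems

We computed the bias and variance of a fully trained multi-task ReLU network, for many block-additive Gaussian tasks. Several questions remain open. We do not show that gradient descent reaches a near-minimizer. We do not treat $t=O(p\log p)$, which includes the single-task ReLU network, or inputs without block structure. Finally, for the mean squared error without clipping, (2.3) gives only a lower bound.

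## A Details of the Variational Problem

**Derivatives.** Equation (3.1) is equivalent to $1=\tau/\nu+\operatorname{Tr}[T(\nu+\alpha T)^{-1}]$. The right side decreases from infinity to zero in $\nu$. So there is a unique solution, and it lies in $[\tau,\tau+\operatorname{Tr}T]$. Moreover,

$$\omega\le\alpha^{-1}\operatorname{Tr}[\mathrm{Id}-A]=1-\tau/\nu<1.\tag{A.1}$$

We have $\mathrm d(TA)=A\,\mathrm dT\,A+\alpha^{-1}(\mathrm{Id}-A)^2\,\mathrm d\nu$. By the implicit function theorem, $\nu$ is continuously differentiable in $(\tau,T)$ for the trace norm. Differentiating (3.1) and $e=\sigma^2/\nu+\operatorname{Tr}[C(\nu+\alpha T)^{-1}]$ gives

$$\mathrm d\nu=\frac{\mathrm d\tau+\operatorname{Tr}[A^2\mathrm dT]}{1-\omega},\qquad \mathrm de=-\frac{\chi(\mathrm d\lambda+\mathrm dv)+\operatorname{Tr}[H\,\mathrm dT]}{\nu^2}.\tag{A.2}$$

Thus the derivative of $\mathcal J$ at $\kappa$ in the direction $\kappa'$ is $\mu'-\Gamma_\kappa(\kappa')$. Since $\mathcal K$ is a convex cone, minimizers are stationary.

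The function $e$ is homogeneous of degree $-1$ in $(\lambda,v,T)$. Euler's identity gives $\sum_g\pi_g\rho_g(e_g-\lambda\chi_g/\nu_g^2)=\Gamma_\kappa(\kappa)$. At a stationary profile, it follows that

$$\sum_g\pi_g\rho_g\big(2e_g-\lambda\chi_g/\nu_g^2\big)=\mathcal J(\kappa).\tag{A.3}$$

**Existence of a minimizer.** The function $\phi^g_{b,i}$ is $2\|b^i\|$-Lipschitz. Its projection on Hermite polynomials of degree above $j$ therefore has squared norm $O(\|b^i\|^2/j)$. So the trace of $T_g$ on those degrees is $O(\mu/j)$, uniformly over $\mathcal K$. As $T_g\succeq0$, the subsets of $\mathcal K$ defined by an upper bound on $\mu$ are compact. Since $\mathcal J$ is continuous and $\mathcal J\ge\mu$, a minimizer exists.

## B Proof of Theorem 3.1

Fix a stationary profile $\kappa^\star$ and write $\mathcal J^\star=\mathcal J(\kappa^\star)$. Replace $(B,W)$ by $((tp)^{1/4}B,(tp)^{-1/4}W)$, which preserves the predictions. Then $F/(\lambda tp)$ becomes

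$$\bar F(B,W)=\|B\|_F^2+\frac1{tp}\sum_k\Big(\lambda^{-1}\|Y_k-\phi(X_kB)W_k\|^2+\|W_k\|^2\Big).$$

For any dataset $(X,Y)$, let $K_B=\phi(XB)\phi(XB)^\top$ and $R_B=(K_B+\lambda)^{-1}$. Then

$$\min_w\ \lambda^{-1}\|Y-\phi(XB)w\|^2+\|w\|^2=Y^\top R_BY.\tag{B.1}$$

We call the minimizer the *ridge head*. The minimum can only increase when rows are added.

In Section B.1, $(X,Y)$ denotes $N=n_g+2$ samples of a random task of group $g$. The rows $I=\{n_g+1,n_g+2\}$ serve as test points. For deterministic $B$ of any width, define

$$J(B)=\|B\|_F^2+\sum_g\frac{t_g}{tp}\,\mathbb E_g\big[Y^\top R_BY\big].$$

Given $X$, the vector $Y$ is centered Gaussian with covariance $S=\sigma^2\mathrm{Id}+ZZ^\top/m$, where $Z$ has rows $(h(x^1),\dots,h(x^m))$. These rows are independent and uniformly sub-Gaussian, and $N\asymp m$. The standard norm bound [26, Chapter 4] shows that every moment of $\|S\|$ is bounded. Since $t\le e^p$, the same holds for $\max_k\|X_k\|^2/p$.

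### B.1 The population problem

Fix a group. Let $\mathcal V\subset L^2(P)$ be a finite-dimensional space of centered Lipschitz functions that contains the components of $h$. Let $\mathcal V_m\subset L^2(P^{\otimes m})$ be the orthogonal sum of its $m$ copies, one for each block. For an operator $T$ on $\mathcal V$, the bold letter $\mathbf T$ denotes the operator that acts as $T$ on each copy and as zero on $\mathcal V_m^\perp$.

For $T\succeq0$ with kernel $T(y,y')$, and for $\tau>0$, set

$$K_T(x,x')=\frac1m\sum_iT(x^i,x'^i),\qquad R=(K_T(X,X)+\tau)^{-1}.$$

**Lemma B.1.** *Fix $(\tau,T)$, and define $\nu,\chi,e,H$ as in Section 3.1. As $p\to\infty$:*

*(a) $R_{II}\to\nu^{-1}\mathrm{Id}_2$ in probability, and $(RY)_I\Rightarrow N(0,\chi\nu^{-2}\mathrm{Id}_2)$.*

*(b) $N^{-1}\mathbb E\,Y^\top RY\to e$ and $N^{-1}\mathbb E\|RY\|^2\to\chi/\nu^2$.*

*(c) Uniformly over deterministic $u\in L^4(P^{\otimes m})$,*

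$$N^{-1}\mathbb E\big(u(X)^\top RY\big)^2=\nu^{-2}\big(\chi\|u\|_2^2+\langle u,\mathbf Hu\rangle\big)+o(1)\|u\|_4^2.$$

The proof is in Appendix D. Part (a) determines test errors as follows. By the Schur complement formula, the ridge fit on the first $n$ rows has residuals $(R_{II})^{-1}(RY)_I$ on the rows $I$. These converge in law to $N(0,\chi\mathrm{Id}_2)$. Dividing characteristic functions removes the independent label noise, so

$$\text{the prediction errors at two fresh inputs converge in law to }N(0,L\,\mathrm{Id}_2).\tag{B.2}$$

The first two moments of $\mathbb E_x\ell(\text{error})$ then converge to $\mathbb E\ell(N(0,L))$ and its square. This gives the convergence required in (2.3). It also justifies the formula for $L^{\mathrm{ridge}}$ in Section 3.3.

**Lemma B.2 (Realizing a profile).** *There are deterministic $B_p$ with bounded Frobenius norm and $J(B_p)\to\mathcal J^\star$.*

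*Proof.* By continuity and a diagonal argument, it suffices to realize $\mathcal J(\kappa)$ for each $\kappa\in\mathcal K_0$. Place each generating neuron $b\in(\mathbb R^d)^j$ on every ordered $j$-tuple of distinct blocks, and divide it by the square root of the number of tuples. The resulting matrix $B$ has $\|B\|_F^2=\mu$.

Fix a group. Let $K^c$ be the kernel obtained by subtracting from each neuron's output its population mean. The matrices $K_B$ and $K^c(X,X)$ differ by rank at most two.

For independent $x,x'$, the quantity $K^c(x,x')$ is a finite sum of centered U-statistics in the pairs $(x^i,x'^i)$. Its first-order Hoeffding projection is exactly $K_T(x,x')$. The remainder has second moment $O(m^{-2})$ [24]. On the diagonal, $K^c(x,x)$ and $K_T(x,x)$ have means $v$ and $\operatorname{Tr}T$, and variances $O(1/m)$. Hence

$$\mathbb E\|K^c(X,X)+\lambda-K_T(X,X)-\tau\|_F^2=O(1).$$

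All the resolvents have norm at most $1/\lambda$, so $\mathbb E\|R_B-R\|_F^2=O(1)$. Therefore $\mathbb E\operatorname{Tr}[(R_B-R)S]=O(\sqrt p)$, and Lemma B.1(b) completes the proof. ∎

**Lemma B.3 (Dual certificate).** *Let $B_p$ be deterministic, of any width, with bounded Frobenius norm. Then $\liminf J(B_p)\ge\mathcal J^\star$. If $J(B_p)\to\mathcal J^\star$, then in each group the ridge head satisfies (B.2) with $L=L_g(\kappa^\star)$. Both statements also hold along subsequences.*

*Proof.* Take $\kappa\in\mathcal K_0$ close to $\kappa^\star$. In each group, choose $\mathcal V$ to contain the range of $T$ and form $R$ as above. Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/N$ and $\xi=\Pi RY$. Note that $\mathbb E\|\xi-RY\|^2=O(1)$. Completing the square gives

$$Y^\top R_BY\ge2\xi^\top Y-\lambda\|\xi\|^2-\sum_b\big(\xi^\top\phi(Xb)\big)^2+\lambda\|R_BY-\xi\|^2,\tag{B.3}$$

where the sum runs over the columns of $B$.

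For a column $b$, put $u(x)=\phi(b^\top x)-\mathbb E\phi(b^\top x)$. Then $\|u\|_4=O(\|b\|)$ and $\mathbb E\|\Pi\phi(Xb)-u(X)\|^4=O(\|b\|^4)$. Also,

$$\|u\|_2^2=v(b),\qquad\langle u,\mathbf Hu\rangle=\sum_i\langle\phi_{b,i},H\phi_{b,i}\rangle=\operatorname{Tr}[HT(b)].$$

Take expectations in (B.3) and apply Lemma B.1(b) and (c). The error for each column is $o(1)\|b\|^2$, uniformly in $b$. We obtain

$$J(B)\ge\sum_g\pi_g\rho_g\Big(2e_g-\frac{\lambda\chi_g}{\nu_g^2}\Big)+\sum_b\big(\|b\|^2-\Gamma_\kappa(\kappa(b))\big)+\lambda\sum_g\frac{t_g}{tp}\mathbb E_g\|(R_B-R)Y\|^2-o(1).$$

By continuity, (A.3) and (3.4), the first two terms add up to at least $\mathcal J^\star-\delta$. Here $\delta\to0$ as $\kappa\to\kappa^\star$, uniformly over $B$ of bounded norm. This proves the first claim.

If $J(B_p)\to\mathcal J^\star$, the same inequality gives $\limsup N^{-1}\mathbb E\|(R_B-R)Y\|^2=O(\delta)$. Since $S\succeq\sigma^2\mathrm{Id}$, the same bound holds for $N^{-1}\mathbb E\|R_B-R\|_F^2$. The rows are exchangeable, so

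$$\limsup\ \mathbb E\Big[\|((R_B-R)Y)_I\|^2+\|(R_B-R)_{II}\|_F^2\Big]=O(\delta).$$

Letting $\kappa\to\kappa^\star$ shows that $R_B$ satisfies Lemma B.1(a) with the parameters of $\kappa^\star$. This implies (B.2). ∎

### B.2 From the population problem to the trained network

**Lemma B.4 (Sampling neurons).** *Given the data, any $(B,W)$ and an integer $M$, there is a random network $(\tilde B,\tilde W)$ of width $M$ with $\|\tilde B\|_F=\|B\|_F$ and the following properties. Writing $\bar F=\bar F(B,W)$, and averaging only over the sampling,*

$$\mathbb E\bar F(\tilde B,\tilde W)\le\bar F+O\big(\bar F^2\max_k\|X_k\|^2/M\big),$$

$$\frac1t\sum_k\mathbb E\,\mathbb E_x\big(\phi(x^\top\tilde B)\tilde W_k-\phi(x^\top B)W_k\big)^2=O(\bar F^2p/M).$$

*Proof.* Let $\mu=\|B\|_F^2$, which we may assume is positive. Draw $M$ neurons independently, choosing $b_j$ with probability $\|b_j\|^2/\mu$. Multiply the incoming and outgoing weights of each draw by $\sqrt{\mu/M}/\|b_j\|$.

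Then $\|\tilde B\|_F^2=\mu$ and $\mathbb E\|\tilde W\|_F^2\le\|W\|_F^2$. By homogeneity of $\phi$, the prediction for task $k$ at $x$ is unbiased. Its variance is at most

$$\frac\mu M\sum_{j:\,b_j\ne0}\phi\big(b_j^\top x/\|b_j\|\big)^2W_{jk}^2.$$

Sum this over the training inputs, or average it over a fresh input. The bounds follow from $\mu\le\bar F$ and $\|W\|_F^2\le tp\bar F$. ∎

*Proof of Theorem 3.1.* The proof has four steps.

**Step I: Compressing the shared layer.** Equip the matrix of Lemma B.2 with ridge heads and apply Lemma B.4 with $M=r$. Since $r/p\to\infty$, this gives

$$\mathbb E\bar F(\hat B,\hat W)\le\mathcal J^\star+o(1).$$

We also have $\bar F(\hat B,\hat W)\le\bar F(0,0)+o(1)$. The variable $\bar F(0,0)$ has bounded moments and vanishing variance. So for a large constant $c_0$, the event

$$\bar F(0,0)\le c_0,\qquad\max_k\|X_k\|^2\le c_0p$$

has probability $1-o(1)$. On this event, apply Lemma B.4 to $(\hat B,\hat W)$ with

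$$M=\Big\lceil p\min\big\{p,\sqrt{t/(p\log p)}\big\}\Big\rceil,$$

and round the entries of the shared layer to multiples of $p^{-3}$. Off the event, use the zero network. Call the result $(B,W)$.

Rounding moves the layer by $O(p^{-3/2})$ in Frobenius norm. As $\phi$ is Lipschitz, it changes both bounds of Lemma B.4 by $o(1)$. Since $M/p\to\infty$,

$$\mathbb E\bar F(B,W)\le\mathcal J^\star+o(1),\tag{B.4}$$

and it suffices to prove (2.3) for $(B,W)$. The matrix $B$ has bounded norm and takes finitely many values. Its entropy is $O(Mp\log p)=o(tp)$.

**Step II: Decoupling a task from the layer.** Let $\mathcal D_k$ be the list of the $m$ coefficient vectors and the $n_g$ input-noise pairs of task $k$. Its coordinates are independent. Since the tasks are independent, the mutual informations satisfy

$$\sum_k\mathrm I(B;\mathcal D_k)\le\mathrm I(B;\mathcal D_1,\dots,\mathcal D_t)=o(tp).$$

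We use Marton's inequality [22; 25, Chapter 8]. If $Q_0$ is a product measure on $j$ coordinates and $Q$ is any law, they have a coupling in which the expected number of differing coordinates is at most $\sqrt{j\,\mathrm{KL}(Q\|Q_0)/2}$.

Apply this to the law of $\mathcal D_k$ given each value of $B$. We get a copy $\mathcal D_k'$ of $\mathcal D_k$ that is independent of $B$. From now on, let $k$ be uniformly random. By Jensen's inequality, the number $j_k$ of coordinates in which the two lists differ satisfies $\mathbb Ej_k=o(p)$.

Append two fresh samples to $\mathcal D'_k$. Write $(X',Y')$ for the resulting $N$ samples, $S'$ for their conditional label covariance, and $f'$ for their regression function. Let $U$ consist of the two new rows and the rows whose input-noise pair differs from that in $\mathcal D_k$. Then $\mathbb E|U|=o(p)$.

The coefficient vectors $a$ and $a'$ are both standard Gaussian, and

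$$\|a-a'\|^2\le\sqrt{j_k}\,\Big(\sum_i\|a_i-a_i'\|^4\Big)^{1/2}.$$

Hence $\|a-a'\|^2/p\to0$ in $L^2$. It follows that

$$\mathbb E\|f_k-f'\|_2^2\to0,\qquad\mathbb E\sum_{i\notin U}(Y_{k,i}-Y'_i)^2\le\mathbb E\big[\|S'\|\,\|a-a'\|^2\big]=o(p).\tag{B.5}$$

**Step III: Comparing the heads.** Form $R_B$ from $X'$, and define the objective on the common rows,

$$\Psi(w)=\lambda^{-1}\sum_{i\notin U}\big(Y_i'-\phi(x_i'^\top B)w\big)^2+\|w\|^2.$$

We claim that

$$\mathbb E\big[Y'^\top R_BY'-\min\Psi\big]=o(p).\tag{B.6}$$

Fix a set $U_0$ of at most $\delta p$ rows. Deleting it lowers (B.1) by $Y'^\top QY'$, where

$$Q=(R_B)_{\cdot U_0}\big((R_B)_{U_0U_0}\big)^{-1}(R_B)_{U_0\cdot}.$$

This matrix has rank at most $\delta p$ and satisfies $0\preceq Q\preceq\lambda^{-1}\mathrm{Id}$. Given $(k,B,X')$, we have $Y'\sim N(0,S')$. So the decrease is at most $\|S'\|/\lambda$ times a chi-square variable with at most $\delta p$ degrees of freedom.

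There are $\exp(O(p\delta\log(e/\delta)))$ such sets. Hence the expected maximum decrease over all of them is $O(p\delta\log(e/\delta))$. On the event $|U|>\delta p$, which has probability $o(1)$, the decrease is at most $\|Y'\|^2/\lambda$. Letting $\delta\to0$ proves (B.6).

By (B.4), (B.5) and the Cauchy–Schwarz inequality,

$$\mathbb E\|B\|_F^2+p^{-1}\mathbb E\Psi(W_k)\le\mathcal J^\star+o(1).$$

By (B.6), the independence of $B$ and $\mathcal D_k'$, and Lemma B.3,

$$\mathbb E\|B\|_F^2+p^{-1}\mathbb E\min\Psi=\mathbb EJ(B)-o(1)\ge\mathcal J^\star-o(1).$$

The lower bound on $J$ is uniform over layers of bounded norm, because Lemma B.3 applies to every sequence. Therefore

$$J(B)\to\mathcal J^\star\text{ in probability},\qquad\mathbb E[\Psi(W_k)-\min\Psi]=o(p).\tag{B.7}$$

Let $w'$ be the ridge head fitted on the first $n_g$ rows of $(X',Y')$. Then $\Psi(w')\le Y'^\top R_BY'$, so (B.6) gives $\mathbb E[\Psi(w')-\min\Psi]=o(p)$. Since $\Psi$ is quadratic, the difference $\Delta=W_k-w'$ satisfies

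$$\mathbb E\Big[\|\Delta\|^2+\lambda^{-1}\sum_{i\notin U}\big(\phi(x_i'^\top B)\Delta\big)^2\Big]=o(p).\tag{B.8}$$

**Step IV: Passing to test inputs.** Put $\ell_w(x)=\min\{1,|\phi(x^\top B)w|\}$. Given $(k,B)$, the rows of $X'$ are i.i.d. Symmetrization and the contraction inequality [25, Chapter 11] give

$$\mathbb E\sup_{\|w\|^2\le\delta p}\Big[\mathbb E_x\ell_w(x)-\frac1N\sum_i\ell_w(x_i')\Big]\le2\sqrt{\frac{\delta p\,\mathbb E_x\|\phi(x^\top B)\|^2}{N}}=O(\sqrt\delta).$$

By (B.8), $\|\Delta\|^2\le\delta p$ with probability $1-o(1)$. By (B.8) and $\mathbb E|U|=o(p)$, the empirical mean of $\ell_\Delta$ tends to zero. Hence $\mathbb E\,\mathbb E_x\ell_\Delta(x)\to0$.

In view of (B.5), we may now replace the error in (2.3) by $\phi(x^\top B)w'-f'(x)$. This is the error of a ridge head on a task independent of $B$. Lemma B.3 gives the required limit along every deterministic sequence of bounded layers with $J\to\mathcal J^\star$. By (B.7) and bounded convergence, the limit also holds for the random layer $B$. Since $t_g/t\to\pi_g>0$, we obtain (2.3) for each group. ∎

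## C Proofs for the Isotropic and Linear Settings

We first identify the profile of a spread neuron. Fix $u\in\mathbb R^d$ and let $b=(u,\dots,u)/\sqrt j$ have $j$ blocks. The correlation of $b^\top x$ and $u^\top x^i$ is $j^{-1/2}$, and $\psi$ has only Hermite components of degree at least two. So $\phi^g_{b,i}(y)=u^\top y/\sqrt j+O_{L^2}(1/j)$. Letting $j\to\infty$ shows that $\mathcal K$ contains the profile

$$\mu=\|u\|^2,\qquad v_g=(1+s)u^\top\Sigma_gu,\qquad T_g=(u^\top y)\otimes(u^\top y).\tag{C.1}$$

### C.1 Proofs for Section 3.2

*Proof of Proposition 3.2.* The cone (3.5) is generated by two profiles of unit mass for each $l$. The first is (C.1) with $u$ the $l$-th coordinate vector, and it has coefficient $D_l-c_l$. The second is that of the pair of one-block neurons $\pm u/\sqrt2$, and it has coefficient $c_l$. So the cone lies in $\mathcal K$.

Let $\kappa$ minimize $\mathcal J$ on this cone. Scaling gives $\Gamma_\kappa(\kappa)=\mu$. Write

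$$\bar A_{gl}=\frac{\nu_g}{\nu_g+\alpha_gD_l},\qquad A_{gl}=\frac{\nu_g}{\nu_g+\alpha_gsc_l}.$$

The values of $\Gamma_\kappa$ on the two generators are $\Gamma_l^0$ and $\Gamma_l^0+\Gamma_l^1$, where

$$\Gamma_l^0=\sum_g\frac{\pi_g\rho_g}{\nu_g^2}\big[s\chi_g+\bar A_{gl}^2(\alpha_g\theta_{gl}+\chi_g)\big],\qquad\Gamma_l^1=s\sum_g\frac{\pi_g\rho_g}{\nu_g^2}\big[A_{gl}^2(\alpha_g\eta_{gl}+\chi_g)-\chi_g\big].$$

Both values are at most one, with equality when the corresponding coefficient is positive. In particular,

$$c_l>0\ \Rightarrow\ \Gamma_l^1\ge0,\qquad\quad c_l<D_l\ \Rightarrow\ \Gamma_l^0=1\text{ and }\Gamma_l^1\le0.\tag{C.2}$$

Now let $b$ be any neuron of unit norm. Each $H_g$ is diagonal on the functions $y_l$ and $\psi(y_l)$, and it vanishes on their orthogonal complement. We have $\langle\phi(b^\top x),x_l^i\rangle=b_l^i$. We also have $\langle\phi(b^\top x),\psi(x_l^i)\rangle=\sqrt s\,z_{il}$, where $z_{il}=\mathbb E\,\psi(b^\top x)\psi(x^i_l)$. The Hermite expansion of $\psi$ gives $|z_{il}|\le(b_l^i)^2\le|b_l^i|$. Thus

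$$\Gamma_\kappa(\kappa(b))=\sum_{i,l}\big[\Gamma_l^0(b_l^i)^2+\Gamma_l^1z_{il}^2\big]\le\sum_{i,l}(b_l^i)^2\max\{\Gamma_l^0,\Gamma_l^0+\Gamma_l^1\}\le1.$$

This proves (3.4). ∎

*Proof of Proposition 3.3.* Write $\rho=\rho_1$. The operators $T_g$ have rank at most $2d$. By (A.1), $\omega_g=O(1/\rho)$ and $\nu_g=\tau(1+O(1/\rho))$, where $\tau=\lambda+s\sum_l(D_l-c_l)$. In particular, the $\chi_g$ are bounded above and below.

The inequality $\Gamma_l^0\le1$ forces $\tau\to\infty$. Some index $l^\star$ therefore has $D_{l^\star}-c_{l^\star}\gtrsim\tau$. For this index, $\Gamma^0_{l^\star}=1$ and $\bar A_{gl^\star}=O(1/\rho)$. Since $\Gamma_l^0\le\Gamma_{l^\star}^0$ and all $\theta_{gl}>0$, we get $\bar A_{gl}=O(1/\rho)$ for all $g$ and $l$.

If $c_l=D_l$, then $A_{gl}=O(1/\rho)$ and $\Gamma_l^1<0$ for large $\rho$. If $c_l=0$, then $\Gamma_l^1>0$ because $\bar\eta_l>0$. Both cases contradict (C.2). So $0<c_l<D_l$ and $\Gamma_l^1=0$.

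This equation gives $A_{gl}^2=O(1/\rho)$ for any group with $\eta_{gl}>0$. Hence $\rho c_l/\tau\to\infty$. For every group, it follows that $\chi_g\to\sigma_g^2$ and

$$A_{gl}=(1+o(1))\frac{\tau}{\alpha_gsc_l}\to0.$$

Substituting into $\Gamma_l^1=0$ yields

$$\Big(\frac\tau{sc_l}\Big)^2=(1+o(1))\frac d{\bar\eta_l}\sum_{g'}\pi_{g'}\rho_{g'}\sigma_{g'}^2.$$

Finally, $\operatorname{Tr}[C_gA_g^2]=\sum_l\eta_{gl}A_{gl}^2+O(\rho^{-2})$ and $\omega_g=(2+o(1))/\rho_g$. Inserting these into (3.2) gives the claim. ∎

### C.2 Proof for Section 3.3

*Proof of Proposition 3.4.* For single-task ridge regression, let $a$ be the eigenvalue of $A$ on the linear function. Equations (3.1) and (3.2) give

$$\gamma=\frac{a(\rho_2-1+a)}{1-a},\qquad\sigma^2+L^{\mathrm{ridge}}=\frac{\sigma^2+\eta+\theta a^2}{1-(1-a)^2/\rho_2}.\tag{C.3}$$

The first expression increases from zero to infinity as $a$ runs from $\max\{0,1-\rho_2\}$ to one. The derivative of the second has the sign of $\theta\gamma-\sigma^2-\eta$. So the unique best penalty is $(\sigma^2+\eta)/\theta$, and $L^{\mathrm{STL}}\ge\eta$. The first claim now follows from Proposition 3.3.

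For the second claim, drop the index $l$ and let $\rho_1\ge\rho_2$. Then $\nu_1\le\nu_2$ by (3.1). Suppose that $c>0$, so that $\Gamma^1\ge0$. The target's bracket in $\Gamma^1$ is at most $\rho_2\eta$. For large $\rho_1$, uniformly in $\lambda$, we therefore have

$$A_1^2(\rho_1\eta+\chi_1)-\chi_1\ge-\frac{\pi_2\rho_2^2\eta}{\pi_1\rho_1}\ge-\frac{\sigma^2}2.$$

As $\chi_1\ge\sigma^2$, this gives $A_1^{-2}\le2(1+\rho_1\eta/\sigma^2)$. Consequently,

$$c/\nu_2\le c/\nu_1=O(\rho_1^{-1/2}),\tag{C.4}$$

which also holds when $c=0$. Hence $A_2\to1$ uniformly in $\lambda$.

By (A.1), $a=\bar A_2$ is admissible in (C.3), with $a=1$ corresponding to $\gamma=\infty$. Therefore

$$\sigma^2+L_2^{\mathrm{MTL}}\ge\frac{\sigma^2+\eta A_2^2+\theta\bar A_2^2}{1-(1-\bar A_2)^2/\rho_2}\ge A_2^2\big(\sigma^2+L^{\mathrm{STL}}\big).$$

This proves the second claim.

For fixed $\lambda$, the inequality $\Gamma^0\le1$ gives $\nu_1\to\infty$. Since $\nu_1\le\lambda+(1+s)D$, we get $D\to\infty$, and (C.4) gives $c/D\to0$. So $(\tau,T)/D\to(s,\,y\otimes y)$. Formula (3.2) is continuous and invariant under scaling of $(\tau,T)$. Hence $L_2^{\mathrm{MTL}}\to L^{\mathrm{ridge}}(s)$, and the uniqueness of the best penalty gives the last claim. ∎

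### C.3 Proof for Section 3.4

*Proof of Proposition 3.5.* The stated profiles are sums of the profiles (C.1), so they lie in $\mathcal K$. Let $\kappa$ minimize $\mathcal J$ among them. Scaling gives $\Gamma_\kappa(\kappa)=\mu$.

Each $H_g$ vanishes on the orthogonal complement of the linear functions. The linear component of $\phi(b^\top x)$ is $b^\top x$, and its variance is $(1+s)\sum_i(b^i)^\top\Sigma_gb^i$. So $\Gamma_\kappa$ takes the same value on $\kappa(b)$ as on the profile with $D'=\sum_ib^i(b^i)^\top$. By optimality of $\kappa$, this value is at most $\operatorname{Tr}D'=\|b\|^2$. ∎

## D Proof of Lemma B.1

**Diagonal entries.** Write $K_T(x,x')=\zeta(x)^\top\zeta(x')$. Here $\sqrt m\,\zeta(x)$ has $m$ independent centered blocks, each with covariance $T$ and finite fourth moments. The Schur complement formula gives

$$1/R_{11}=\tau+\zeta(x_1)^\top Q\,\zeta(x_1),\qquad Q=\Big(\mathrm{Id}+\tau^{-1}\sum_{j\ge2}\zeta(x_j)\zeta(x_j)^\top\Big)^{-1}.$$

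Since $\|Q\|\le1$, the conditional variance given $Q$ is $O(1/m)$. Replacing one row changes $Q$ by rank at most two, so it changes the conditional mean by $O(1/m)$. By the Efron–Stein inequality, $\operatorname{Var}(1/R_{11})=O(1/m)$.

Let $\nu_m=\mathbb E[1/R_{11}]\in[\tau,\tau+\operatorname{Tr}T]$. As $0<R_{11}\le1/\tau$, we have $R_{11}-1/\nu_m\to0$ in $L^4$.

**Bilinear forms.** Define $\mathcal R(u,w)=N^{-1}\mathbb E\,u(X)^\top Rw(X)$. Let $X_-$, $R_-$ and $\mathcal R_-$ be the same objects with the first row deleted, keeping the factor $N^{-1}$. Let

$$\hat w=K_T(\cdot,X_-)R_-w(X_-)$$

be the ridge fit of $w$. Its coefficient vector on $\zeta$ has squared norm at most $\|w(X_-)\|^2/\tau$, so $\mathbb E\|\hat w\|_2^2=O(\|w\|_2^2)$. The Schur complement formula gives

$$(Rw(X))_1=R_{11}\,(w-\hat w)(x_1),$$

$$\mathcal R(u,w)-\mathcal R_-(u,w)=N^{-1}\mathbb E\big[R_{11}\,(u-\hat u)(x_1)\,(w-\hat w)(x_1)\big]=O(1/m)\|u\|_2\|w\|_2.$$

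Since $\langle u,K_T(\cdot,x')\rangle=(\mathbf Tu)(x')/m$, we have $\mathbb E\langle u,\hat w\rangle=(N/m)\mathcal R_-(\mathbf Tu,w)$. Exchangeability and Hölder's inequality now yield

$$\mathcal R(u,w)=\mathbb E\big[R_{11}u(x_1)(w-\hat w)(x_1)\big]=\frac{\langle u,w\rangle-\alpha\mathcal R(\mathbf Tu,w)}{\nu_m}+o(1)\|u\|_4\|w\|_2.$$

On $\mathcal V_m$, the $L^2$ and $L^4$ norms are equivalent uniformly in $m$, because its elements are sums of independent centered terms from a fixed finite-dimensional space. So $(\nu_m+\alpha\mathbf T)^{-1}$ is uniformly bounded on $L^4$. Replacing $u$ by $(\nu_m+\alpha\mathbf T)^{-1}u$ gives

$$\mathcal R(u,w)=\langle u,(\nu_m+\alpha\mathbf T)^{-1}w\rangle+o(1)\|u\|_4\|w\|_2.\tag{D.1}$$

Let $u$ run over an orthonormal basis of $\mathcal V_m$. Averaging the Schur complement for $1/R_{11}$ over $x_1$, and using (D.1), we get

$$\nu_m=\tau+\operatorname{Tr}T-\frac N{m^2}\sum_u\mathcal R_-(\mathbf Tu,\mathbf Tu)=\tau+\nu_m\operatorname{Tr}[T(\nu_m+\alpha T)^{-1}]+o(1).$$

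By uniqueness in (3.1), $\nu_m\to\nu$. Applying (D.1) to the task function, conditionally on its coefficients, gives $N^{-1}\mathbb E\,Y^\top RY\to e$.

**Second-order quantities.** For $\delta\ge0$, the matrix $R_\delta=(K_T(X,X)+\tau+\delta S)^{-1}$ is the resolvent for the parameters $(\tau+\delta\sigma^2,\,T+\delta C)$. It satisfies

$$\|R-R_\delta-\delta RSR\|\le\delta^2\|S\|^2/\tau^3.$$

By (A.2), the derivative of $\nu$ at $\delta=0$ is $\chi$. Apply the limits above to $R$ and $R_\delta$, and then let $\delta\to0$. We obtain $(RSR)_{11}\to\chi/\nu^2$ in $L^1$, and

$$N^{-1}\mathbb E\,u(X)^\top RSR\,u(X)=\big\langle u,(\nu+\alpha\mathbf T)^{-1}(\chi+\alpha\mathbf C)(\nu+\alpha\mathbf T)^{-1}u\big\rangle+o(1)\|u\|_4^2.$$

The operator on the right equals $\nu^{-2}(\chi+\mathbf H)$. This proves (c) and the rest of (b).

Finally, exchangeability gives $\mathbb E(RSR)_{12}^2\le\mathbb E\|RSR\|^2/(N-1)\to0$, and likewise $\mathbb ER_{12}^2\to0$. Given $X$, the vector $(RY)_I$ is centered Gaussian with covariance $(RSR)_{II}$. This proves (a). ∎
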